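# Refereeing Pushdown Parity Games Without Seeing the Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known finite-duration variants of pushdown parity games rely on a referee who watches the stack. We ask how long a play has to last if the referee sees only its colors and knows only a bound $s$ on the number of states and stack symbols. For every fixed number $n\ge 2$ of colors, the optimal duration is $\mathrm{Ack}(2^{\Theta(s)})$, where $\mathrm{Ack}$ is the Ackermann function. More generally, for pushdown games of any fixed order $r\geq 1$ (without collapse), it is $F_{\omega_r}(\exp_r(\Theta(s)))$. Here $F$ is the fast-growing hierarchy, $\omega_r$ is a tower of $r$ omegas, and $\exp_r$ is the $r$-fold exponential. The upper bound is attained by explicit ordinal-valued scores. As a consequence of the lower bound, Peano arithmetic cannot prove that such referees exist for all orders and sizes.

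## 1 Introduction

McNaughton [14] proposed to let a referee end an infinite game after finitely many moves. The referee keeps scores for both players and names a winner once a score is high enough. He is correct if the shortened game has the same winner as the original one. For parity games on finite graphs, he only needs to count the occurrences of each color since the last smaller color (cf. [1, 9]). This rule does not refer to the game graph. It suffices to hear the colors and to know a bound on the number of vertices.

Fridman and Zimmermann [9] showed that these scores fail on pushdown graphs, whatever the threshold. They replaced them by stair-scores, which are computed from the colors and the stack heights, and obtained a referee who ends every play within doubly exponentially many moves. Hague, Meyer, Muskalla, and Zimmermann [10] extended this counting argument to higher-order and collapsible pushdown games, with an $r$-fold exponential threshold at order $r$. Their counters are stored on the stack and restored by pop operations. In both works, the scores are computed by watching the stack.

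We ask whether this is necessary. Call a referee *blind* if his verdict depends on the sequence of colors alone. Let $D_r(s,n)$ be the least duration of a blind referee who is correct for all order-$r$ pushdown games with $n$ colors and at most $s$ states and stack symbols in total. Ordinary pushdown games have order one, and we do not consider collapse. A compactness argument shows that $D_r(s,n)$ is finite, but gives no bound. We prove that for every $r\ge1$ there are constants $c_r,C_r>0$ such that
$$F_{\omega_r}\big(\exp_r(\lfloor c_r s\rfloor)\big)\;\le\; D_r(s,n)\;\le\; F_{\omega_r}\big(\exp_r(C_r\, n s)\big)$$
for all $n\ge2$ and all sufficiently large $s$. At order one, hiding the stack height therefore raises the duration from at most doubly exponential to Ackermannian, already for two colors. Each further order adds one $\omega$ to the tower in the index.

For the upper bound, we give each color an ordinal budget. The budget is decreased whenever the color occurs, and the sizes of its coefficients are limited by the elapsed time. To prove the rule correct, we lift progress measures [8, 11] through Walukiewicz's reduction [6, 17]. Each application costs one ordinal exponentiation, while the coefficients stay bounded by the stack heights and the size of the final finite game. Always keeping the largest admissible value is the idea that turns universal trees into separating automata for finite games [7].

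For the lower bound, we construct two games with different winners that look alike for a very long time. One is a fixed one-counter game. The other is a battle against a hydra in the style of Kirby and Paris [12]. Several ingredients have appeared elsewhere. Braud [2] and Braud and Carayol [3] located the ordinals below $\varepsilon_0$ in the pushdown hierarchy. Leroux, Praveen, and Sutre [13] obtained Ackermannian and larger growth by combining a stack with counters. Cachat and Walukiewicz [5] showed how to verify large counters in higher-order games. To our knowledge, the duration of blind referees on infinite graphs has not been studied before.

Section 2 fixes notation, and Section 3 introduces blind referees and budgets. Section 4 recalls Walukiewicz's reduction, which is used for the upper bound in Section 5. The lower bound and the unprovability result are in Section 6.

## 2 Preliminaries

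We write $[n]=\{0,\dots,n-1\}$, $\exp_0(x)=x$, and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

### 2.1 Pushdown Parity Games

Fix a finite alphabet $\Gamma$. A $0$-stack is a symbol, and a $j$-stack is a non-empty finite sequence of $(j-1)$-stacks, with its top at the right end. We write $x^B$ for the stack $x$ with its top symbol replaced by $B$. The operations on $r$-stacks are the following, for $1\le j\le r$ and $B,C\in\Gamma$.

- $\mathrm{skip}^B$ replaces the top symbol by $B$.
- $\mathrm{push}_j^{B,C}$ replaces the topmost $(j-1)$-stack $x$ by the two stacks $x^C\,x^B$.
- $\mathrm{pop}_j$ removes the topmost $(j-1)$-stack. If this is the only entry of the topmost $j$-stack, the operation *fails* and changes nothing.

An *order-$r$ game* $\mathcal G$ with $n\ge2$ colors has a finite set $Q=Q_0\uplus Q_1$ of states, an initial state, an initial symbol $\bot\in\Gamma$, and a set of transitions $(q,A,e,\mathit{op},p)$ with colors $e\in[n]$. Such a transition is available in state $q$ if the top symbol is $A$. It applies $\mathit{op}$ and leads to state $p$. Every pair $(q,A)$ must have a transition. The *size* of $\mathcal G$ is $|Q|+|\Gamma|$. A game of order $0$ is a finite game with $|Q|\cdot|\Gamma|$ configurations.

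A play is an infinite sequence of transitions, also called moves. It starts in the initial state with the $r$-stack that contains only $\bot$, and Player $i$ moves in the states of $Q_i$. Player $i$ wins the play if the least color occurring infinitely often has parity $i$. Strategies are defined as usual. One of the players has a positional winning strategy [8], and this player *wins* $\mathcal G$. The *sink* of Player $i$ is a state that only has self-loops of color $i$.

In [9], the colors are attached to states. Those games are order-one games in our sense, if each transition gets the color of its source. Conversely, the order-one games of Section 6 take the form of [9] once the last color is stored in the state. This doubles the number of states and delays the colors by one move. So our bounds hold under either convention.

### 2.2 Ordinals

Let $\omega_1=\omega$ and $\omega_{j+1}=\omega^{\omega_j}$. All our ordinals are below $\varepsilon_0=\sup_j\omega_j$. The natural sum is denoted by $\oplus$. The *norm* $\|\alpha\|$ is the largest coefficient in the Cantor normal form of $\alpha$ or, recursively, of its exponents, with $\|0\|=0$. Note that $\|\alpha+\beta\|\le\|\alpha\|+\|\beta\|$.

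Only finitely many ordinals below $\alpha$ have norm at most $x$. For $\alpha>0$, let $\mathrm{pred}_x(\alpha)$ be the largest of them. The Hardy functions are given by
$$H^0(x)=x,\qquad H^\alpha(x)=H^{\mathrm{pred}_x(\alpha)}(x+1).$$
For $x\ge\|\alpha\|$, this agrees with the usual definition by fundamental sequences [16, Lemma 3.1]. The fast-growing functions are $F_\alpha=H^{\omega^\alpha}$, and $F_\omega$ is the Ackermann function $\mathrm{Ack}$.

**Remark 1.** For $x\ge1$, the longest sequence $\omega_{r+1}>\alpha_0>\alpha_1>\cdots$ with $\|\alpha_t\|\le x+t$ for all $t$ has exactly $F_{\omega_r}(x)-x$ terms $\alpha_t$. Indeed, $\mathrm{pred}_{x+t}$ is monotone, so it is optimal to take the largest admissible ordinal in each step, and the recursion for $H^{\omega_{r+1}}(x)$ counts these steps. In particular, $F_{\omega_r}$ is strictly increasing.

## 3 Blind Referees

**Definition 2.** A *blind referee* of *duration* $T$ is a function $\mathcal R\colon[n]^T\to\{0,1\}$. In the game $(\mathcal G,\mathcal R)$, the players make $T$ moves in $\mathcal G$, and $\mathcal R$ names the winner from their colors. The referee is *correct* for $\mathcal G$ if the winner of $\mathcal G$ has a winning strategy in $(\mathcal G,\mathcal R)$. We write $D_r(s,n)$ for the least duration of a blind referee that is correct for all order-$r$ games with $n$ colors and size at most $s$.

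This covers every rule that reads the colors and ends all plays within $T$ moves, since an early verdict can be announced later.

**Remark 3.** The number $D_r(s,n)$ is finite. Up to renaming, there are finitely many games to consider. Fix a winning strategy in each of them. Let $K_i\subseteq[n]^\omega$ contain the color sequences of the plays consistent with these strategies in the games won by Player $i$. The sets $K_0$ and $K_1$ are compact and disjoint. Hence, for some $T$, the first $T$ colors tell them apart.

We now define an explicit referee. Its parameters are the order $r\ge1$ and a number $k\ge1$, which takes the role of the threshold. Let
$$\Omega_0=k,\qquad \Omega_{j+1}=\omega^{\Omega_j+1}.$$
Then $\Omega_j<\omega_{j+1}$ and $\|\Omega_j\|\le k+1$.

**Definition 4 (Budgets).** Every color $c$ starts with the budget $\mathrm{Bud}_c(\varepsilon)=\Omega_r$. Suppose that the colors $v$ have been read and that the next color is $e$. If $\mathrm{Bud}_e(v)=0$, the play ends and is won by Player $e\bmod 2$. Otherwise it continues with
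$$\mathrm{Bud}_c(ve)=\begin{cases}\mathrm{Bud}_c(v)&\text{if } e>c,\\ \mathrm{pred}_{k+r+|ve|}(\mathrm{Bud}_c(v))&\text{if } e=c,\\ \Omega_r&\text{if } e<c.\end{cases}$$
We call this rule $\mathcal B_{r,k}$.

For $r=1$, a budget below $\Omega_1$ is a list of $k+1$ digits. It is decremented like a number, except that the digits passed by a borrow are refilled with the current time plus $k+1$.

**Example.** The game used in [9] to refute ordinary scores is won by Player 0. Its plays have the color sequences $0^\omega$ and $0^a1^{a+1}0^\omega$ for $a\ge1$. Player 1 chooses $a$, and can thus be the first to reach any given threshold. Under $\mathcal B_{1,k}$, the budget of color 1 is at least $a+1$ after the first 1, which pays for the remaining $a$ occurrences. So Player 1 wins no play, whatever $k$ is.

The rule ends every play, and we can say when.

**Lemma 5.** The rule $\mathcal B_{r,k}$ stops after at most $F_{\omega_r}(y)$ moves, where $y=n(k+2)+k+r$.

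*Proof.* Let $\theta=\Omega_{r-1}+2$. All budgets are below $\omega^\theta$, and $\|\theta\|\le k+2$. If the rule has read a word $v$ of length $t$ without stopping, put
$$\alpha_t=\sum_{c=0}^{n-1}\omega^{\theta\cdot(n-1-c)}\cdot \mathrm{Bud}_c(v).$$
Each move decreases the vector of budgets lexicographically, so $\alpha_0>\alpha_1>\cdots$. As $\theta\cdot n<\omega_r$, we have $\alpha_0<\omega_{r+1}$.

The budgets at time $t$ have norm at most $k+r+t$. The coefficients of $\alpha_t$ are coefficients of budgets. Its exponents have the form $\theta\cdot j+\gamma$, where $j<n$ and $\gamma$ is an exponent of a budget. Thus $\|\alpha_t\|\le y+t$, and Remark 1 yields $t+1\le F_{\omega_r}(y)$. ∎

## 4 Walukiewicz's Reduction

The correctness proof uses the reduction of Walukiewicz [17], in the higher-order form of Carayol, Hague, Meyer, Ong, and Serre [6]. We include the details because we need the precise relation between the plays of the two games.

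Let $\mathcal G$ have order $r\ge1$, and fix a player $i$. The game $\mathcal G'_i$ has order $r-1$ and retains only the topmost $(r-1)$-stack $x$. Its *main states* are the triples $(q,P,m)$ with $q\in Q$, $m\in[n]$, and $P\subseteq Q\times[n]$ or $P=\star$. Initially, $q$ is the initial state of $\mathcal G$, $P=\star$, and $m=n-1$. In a main state, the owner of $q$ picks an available transition $\delta=(q,A,e,\mathit{op},p)$ of $\mathcal G$. There are three cases.

1. Let $\mathit{op}=\mathrm{push}_r^{B,C}$. Then Player $i$ *claims* a set $R\subseteq Q\times[n]$, which leads to the *claim state* $(P,m,\delta,R)$. There, the opponent has two options.
   - *Enter:* move with color $e$ to the state $(p,R,e)$ and the stack $x^B$.
   - *Jump:* pick $(p',e')\in R$, and move with color $e'$ to the state $(p',P,\min\{m,e'\})$ and the stack $x^C$.
2. Let $\mathit{op}=\mathrm{pop}_r$ and $P\ne\star$. The play moves to the sink of Player $i$ if $(p,\min\{m,e\})\in P$, and to the other sink otherwise.
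3. In all other cases, we call $\delta$ *internal*. The play moves with color $e$ to $(p,P,\min\{m,e\})$, and $\mathit{op}$ is applied to $x$. A failing $\mathrm{pop}_r$ leaves $x$ unchanged.

Moves for which no color is specified have color $n-1$ and do not change the stack. By construction, $P$ is the set claimed just before the most recent enter move, and $m$ is the least color from that move on. If there has been no enter move, then $P=\star$. If $\mathcal G$ has size $s$, then $\mathcal G_i'$ has size at most $2^{ans}$, where $a$ depends only on $r$.

**Lemma 6 ([6, 17]).** If Player $i$ wins $\mathcal G$, then Player $i$ wins $\mathcal G'_i$.

*Proof.* Let $\sigma$ be a winning strategy in $\mathcal G$. While playing $\mathcal G'_i$, Player $i$ maintains a $\sigma$-consistent play prefix $w$ of $\mathcal G$ with the current state $q$ and topmost $(r-1)$-stack $x$, and picks transitions as $\sigma$ does. Internal transitions are appended to $w$.

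At a $\mathrm{push}_r$-transition $\delta$, consider the $\sigma$-consistent prefixes $w\delta v$ that end with the $\mathrm{pop}_r$ matching $\delta$. Each yields a pair $(p',e')$, consisting of the state reached and the least color of $\delta v$. Player $i$ claims the set of these pairs. After an enter move, $\delta$ is appended to $w$. After a jump, a corresponding $\delta v$ is appended.

With these claims, case 2 always leads to the sink of Player $i$. Now consider a play that reaches no sink. Its colors arise from those of a $\sigma$-consistent play by replacing finite blocks by their minima and inserting the color $n-1$. This preserves the least color occurring infinitely often. ∎

Conversely, a winning strategy $\sigma'$ of Player $i$ in $\mathcal G'_i$ induces a strategy $\sigma$ in $\mathcal G$, as follows. Let $w$ be a play prefix of $\mathcal G$ that ends in state $q$ with the $r$-stack $x_0\cdots x_h$. Let $\delta_0,\dots,\delta_{h-1}$ be its unmatched $\mathrm{push}_r$-moves, in order. For $j<h$, let $m_j$ be the least color of $w$ from $\delta_j$ on, including $\delta_j$, and put $m_h=\infty$. Thus $m_0\le\dots\le m_h$.

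With every $\sigma$-consistent $w$, we associate a $\sigma'$-consistent play prefix $u$, its *shadow*, which has exactly $h$ enter moves. For $j<h$, let $u_j$ be the part of $u$ before its $(j+1)$-th enter move, and let $u_h=u$. We maintain the following invariants.

- **(S1)** The prefix $u$ ends in a main state with first component $q$ and with the stack $x_h$.
- **(S2)** For $j<h$, the prefix $u_j$ ends in a claim state for $\delta_j$, and a jump from there produces the stack $x_j$.
- **(S3)** For $j<h$, the least color of $u$ after $u_j$ is $m_j$.

The empty prefix is its own shadow. After $w$, the strategy $\sigma$ picks the transition that $\sigma'$ picks after $u$. When either player extends $w$ by a transition $\delta$ with color $e$ and target $p$, the shadow is updated.

- If $\delta$ is internal, append the corresponding move.
- If $\delta$ is a $\mathrm{push}_r$, append the choice of $\delta$, the claim made by $\sigma'$, and the enter move.
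- If $\delta$ is a $\mathrm{pop}_r$ and $h>0$, then picking $\delta$ after $u$ is consistent with $\sigma'$, and so leads to the sink of Player $i$. Hence $(p,\min\{m_{h-1},e\})$ belongs to the set claimed at the end of $u_{h-1}$. The new shadow is $u_{h-1}$ followed by the jump to this pair.

All three updates preserve the invariants. For (S3) in the last case, note that the color of the jump is the minimum of $e$ and the discarded colors.

## 5 Main Theorem

We now show that budgets determine the right winner once $k$ is $r$-fold exponential.

**Theorem 7.** For every $r\ge1$ there are constants $C'_r$ and $C_r$ such that the following holds for all $n,s\ge2$. If $k\ge\exp_r(C_r'ns)$, then $\mathcal B_{r,k}$ is correct for every order-$r$ game with $n$ colors and size at most $s$. Consequently,
$$D_r(s,n)\le F_{\omega_r}(\exp_r(C_r\,ns)).$$

For the proof, we construct progress measures that the budgets dominate. The *width* $\mathrm{wd}(w)$ of a play prefix is the largest number of entries of a $j$-stack, for any $j\ge1$, in its configurations. At order $0$, we let the width be $1$. Clearly, $\mathrm{wd}(w)\le|w|+1$.

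A *$k$-certificate* for Player $i$ in a game of order $r\ge0$ consists of a strategy $\sigma$ and, for each color $c$ of parity $1-i$, a map $\mu_c$ from the $\sigma$-consistent play prefixes to the ordinals below $\Omega_r$. We require two properties.

- **(C1)** If $w\delta$ is consistent with $\sigma$ and $\delta$ has color $e\ge c$, then $\mu_c(w\delta)\le\mu_c(w)$. The inequality is strict if $e=c$.
- **(C2)** $\|\mu_c(w)\|\le\max\{k,\mathrm{wd}(w)\}+r$.

By (C1) and well-foundedness, the strategy of a certificate is winning.

**Lemma 8.** If Player $i$ has a $k$-certificate in $\mathcal G'_i$, then Player $i$ has a $k$-certificate in $\mathcal G$.

*Proof.* Let $\sigma'$ and the maps $\mu'_c$ form the given certificate, and let $\sigma$ be the induced strategy. Fix a color $c$ of parity $1-i$ and a $\sigma$-consistent prefix $w$. With the notation of Section 4, let $a_j=\mu'_c(u_j)$, and let $\ell\le h$ be the least index with $m_\ell>c$. Define
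$$\mu_c(w)=\bigoplus_{j:\,m_j<c}\omega^{\Omega_{r-1}}\;\oplus\bigoplus_{j:\,m_j=c}\omega^{a_j}\;\oplus\;\omega^{a_\ell+1}.$$
So every level below $\ell$ has its own summand. The levels from $\ell$ upwards share the last summand, which is larger than any finite multiple of $\omega^{a_\ell}$. This allows the stack to grow for free while the colors stay above $c$.

All exponents are at most $\Omega_{r-1}$, so $\mu_c(w)<\Omega_r$. There are at most $h+1\le\mathrm{wd}(w)$ summands. Every stack visited by the shadow is the topmost $(r-1)$-stack of a configuration of $w$, so $\mathrm{wd}(u_j)\le\mathrm{wd}(w)$. Hence, by (C2) for $\mu'_c$ and by $\|\Omega_{r-1}\|\le k+1$, all exponents have norm at most $\max\{k,\mathrm{wd}(w)\}+r$. This proves (C2).

For (C1), let $w\delta$ be consistent with $\sigma$, where $\delta$ has color $e\ge c$. We mark the data of $w\delta$ by a tilde.

*Case 1: $\delta$ is a successful $\mathrm{pop}_r$ and $\ell=h$.* Then $m_{h-1}\le c\le e$ and $\tilde\ell=\tilde h=h-1$. The summands of the levels below $h-1$ do not change. The summands of the levels $h-1$ and $h$ are replaced by the single summand $\omega^{\tilde a_{h-1}+1}$. It suffices to show that this is at most the old summand of level $h-1$.

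If $m_{h-1}<c$, this follows from $\tilde a_{h-1}<\Omega_{r-1}$. If $m_{h-1}=c$, the new shadow extends $u_{h-1}$ by a jump of color $c$, so $\tilde a_{h-1}<a_{h-1}$. In both cases, $\mu_c(w\delta)<\mu_c(w)$.

*Case 2: all other moves.* Now $\tilde h\ge\ell$. For $j<\ell$, neither $u_j$ nor $m_j$ changes. For $\ell\le j\le\tilde h$, the prefix $\tilde u_j$ extends $u_\ell$. By (S3) and the update rules, all moves of this extension have colors at least $c$. Thus $\tilde a_j\le a_\ell$.

If $e>c$, then $\tilde\ell=\ell$. Only the last summand can change, and it does not grow.

If $e=c$, then $\tilde m_j=c$ for $\ell\le j<\tilde h$, and $\tilde\ell=\tilde h$. The last move of the new shadow has color $c$. For a successful $\mathrm{pop}_r$, this holds because $\ell<h$ implies $m_{h-1}>c$. Therefore $\tilde a_{\tilde h}<a_\ell$. So the summand $\omega^{a_\ell+1}$ is replaced by finitely many summands that are at most $\omega^{a_\ell}$, and $\mu_c$ decreases strictly. ∎

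*Proof of Theorem 7.* Let Player $i$ win $\mathcal G$. Applying Lemma 6 a total of $r$ times yields a finite game that Player $i$ wins. Let $s_j$ be the size after $j$ applications, and choose an integer $a\ge1$, depending only on $r$, such that $s_{j+1}\le2^{ans_j}$. The numbers $y_j=2ans_j\ge 4$ satisfy
$$y_{j+1}\le y_j2^{y_j/2}\le2^{y_j}.$$
So the finite game has fewer than $\exp_r(2ans)^2\le\exp_r(4ans)$ configurations. We put $C'_r=4a$.

Take a positional winning strategy in the finite game. For $c$ of parity $1-i$, let $\mu_c(w)$ be the largest number of moves of color $c$ in a consistent continuation of $w$ that has no color below $c$. This is at most the number of configurations. Otherwise two of these moves would start in the same configuration, giving a consistent cycle with least color $c$. So we have a $k$-certificate. By Lemma 8, Player $i$ has a $k$-certificate in $\mathcal G$ as well, whose maps we again denote by $\mu_c$.

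Let Player $i$ follow its strategy under the rule $\mathcal B_{r,k}$, and let $c$ have parity $1-i$. We show by induction that $\mu_c(w)\le\mathrm{Bud}_c(w)$, where the budget is evaluated on the colors of $w$. This is clear initially and after a color below $c$. Colors above $c$ preserve the inequality by (C1). If $\delta$ has color $c$, then
$$\mu_c(w\delta)<\mu_c(w)\le\mathrm{Bud}_c(w)\qquad\text{and}\qquad\|\mu_c(w\delta)\|\le k+r+|w\delta|.$$
So the budget is not zero, and $\mu_c(w\delta)\le\mathrm{Bud}_c(w\delta)$ by the definition of $\mathrm{pred}$.

Hence the rule never declares Player $1-i$ the winner. By Lemma 5, it stops, and so Player $i$ wins. The same lemma, with $k=\exp_r(C'_rns)$, gives the bound on $D_r(s,n)$. ∎

## 6 Lower Bounds

In this section, we show that no blind referee is substantially faster than the budgets.

**Theorem 9.** For every $r\ge1$ there is a constant $c_r>0$ such that, for all $n\ge2$ and all sufficiently large $s$,
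$$D_r(s,n)\ge F_{\omega_r}(\exp_r(\lfloor c_rs\rfloor)).$$

It suffices to treat $n=2$, where Player 0 wins a play if color 0 occurs infinitely often. We need three lemmas. The first one forces the referee to award many words to Player 0. The other two are used to build a game that she loses, but in which she can produce such words for a long time.

The *credit* of a word over $\{0,1\}$ is twice its number of zeros minus its number of ones. A finite or infinite word is *solvent* if none of its finite prefixes has negative credit.

**Lemma 10.** There is a game of size four, using only operations of order one, such that every referee that is correct for it awards all solvent words of its duration to Player 0.

*Proof.* The states are $0$ and $1$, and both belong to Player 1. State $b$ with $h$ copies of a symbol $A$ above $\bot$ represents the credit $2h+b$. A move of color 0 pushes $A$ and keeps the state. A move of color 1 leads from state 1 to state 0, or pops an $A$ and leads from state 0 to state 1.

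The color sequences of the plays are exactly the infinite solvent words. All of them contain infinitely many zeros, so Player 0 wins. As Player 1 can produce every solvent word, a correct referee has to award each of them to Player 0. ∎

Next, we define *hydras*. Let $\mathcal H_0=\mathbb N$. Let $\mathcal H_j$ be the set of non-empty, non-increasing finite sequences over $\mathcal H_{j-1}$. It is ordered lexicographically, with proper prefixes being smaller. These sets are well-ordered, since this is how the lists of exponents of Cantor normal forms are compared.

A *cut* in $\mathcal H_0$ decrements a positive number. A cut in $\mathcal H_j$ either deletes the last entry, provided that there are at least two, or applies a cut to the last entry and then duplicates the result any number of times. Every cut yields a smaller hydra. If we view a hydra in $\mathcal H_r$ as an $r$-stack of numbers, a cut has two phases.

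1. Choose $j\in\{0,\dots,r\}$. Decrement the top number if $j=0$, and perform a successful $\mathrm{pop}_j$ otherwise.
2. For $j'=j+1,\dots,r$ in turn, duplicate the topmost $(j'-1)$-stack some number of times. We call these the duplications of order $j'$.

**Lemma 11.** Let $x\ge1$. From the hydra in $\mathcal H_r$ that contains only a single number $2x+1$, there is a sequence of $F_{\omega_r}(x)$ cuts in which cut number $t=0,1,\dots$ makes at most $t+1$ duplications of each order.

*Proof.* The *multiplicity* of a hydra is the largest number of equal entries in any of its sequences, at any depth. We first show the following claim. If $y<z$ in $\mathcal H_j$ and $y$ has multiplicity at most $m$, then some cut with at most $m$ duplications of each order leads from $z$ to a hydra $z'\ge y$.

This is clear for $j=0$. Let $j>0$ and $z=z_1\cdots z_h$. If $h>1$ and $y\le z_1\cdots z_{h-1}$, delete $z_h$. Otherwise $y=z_1\cdots z_{h-1}y_h\cdots y_g$ with $y_h<z_h$. By induction, we can cut $z_h$ to some $z_h'\ge y_h$. We duplicate $z'_h$ exactly $m$ times, which gives $m+1$ copies. The entries $y_h,\dots,y_g$ are at most $z_h'$, and at most $m$ of them equal $z_h'$. This proves the claim.

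Now embed the ordinals below $\omega_{j+1}$ into $\mathcal H_j$. Let $\iota_0$ be the identity, and for $\beta_1\ge\dots\ge\beta_p$ with $p\ge0$ let
$$\iota_j(\omega^{\beta_1}+\dots+\omega^{\beta_p})=\iota_{j-1}(\beta_1)\cdots\iota_{j-1}(\beta_p)\,\iota_{j-1}(0).$$
These maps are strictly increasing. The hydra $\iota_j(\alpha)$ has multiplicity at most $\|\alpha\|+1$, and its numbers are at most $\|\alpha\|$.

The first $x$ cuts decrement $2x+1$ to $x+1$, without duplications. Let $\alpha_0>\alpha_1>\cdots$ be a longest sequence as in Remark 1. The current hydra is greater than $\iota_r(\alpha_0)$. By the claim, a hydra greater than $\iota_r(\alpha_t)$ can be cut, with at most $x+t+1$ duplications of each order, to one that is at least $\iota_r(\alpha_t)$. We use this as cut number $x+t$, and so obtain $F_{\omega_r}(x)-x$ further cuts. ∎

To represent large numbers in a small game, we use nested counters in the manner of [5]. Fix $d\ge3$. A *level-0 counter* is a symbol from $[d]$, which is also its value. For $j\ge1$ and $E=\exp_{j-1}(d)$, a *level-$j$ counter* is a word
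$$\langle_j\;X_{E-1}\,b_{E-1}\cdots X_1\,b_1\,X_0\,b_0\;\rangle_j ,$$
where the *index* $X_p$ is the level-$(j-1)$ counter of value $p$ and $b_p$ is a bit. Every level has its own brackets and bit symbols. The value of this counter is $\sum_pb_p2^p\in[\exp_j(d)]$.

**Lemma 12.** For $0\le j\le r$, there are subgames $\mathsf{Test}_j$ and $\mathsf{Write}_j$ of order $r$ with the following properties. For fixed $r$, their total size is $O(d)$, and all their moves outside the sinks have color 0.

(a) Suppose that the topmost 1-stack ends in $YvX$, where $X$ and $Y$ are level-$j$ counters and $v$ contains no symbol of level at most $j$. Then every play of $\mathsf{Test}_j$ reaches a sink. Player 0 can force her sink if the value of $X$ is one less than that of $Y$. Otherwise Player 1 can force his sink.

(b) For every level-$j$ counter $X$, Player 0 can ensure that $\mathsf{Write}_j$ reaches her sink or returns with $X$ appended to the topmost 1-stack. Player 1 can ensure that it reaches his sink or returns with some level-$j$ counter appended.

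*Proof.* (a) For $j=0$, store $X$ in the state, pop down to $Y$, and compare. Let $j\ge1$. The required relation holds if and only if two conditions are met. First, $X$ has a zero bit. Second, the bits of $X$ and $Y$ at an index differ exactly if all less significant bits of $X$ are one. Player 1 may have the first condition checked by popping $X$. Alternatively, he starts a *comparison* of level $j$.

A comparison of level $g$, where $1\le g\le j$, involves two level-$g$ counters. The counter $U$ is on top, and the counter $V$ can be *recalled*. Put $o=j-g+1$. For $g=j$, we have $U=X$ and $V=Y$, and recalling $V$ means popping what remains of $vX$. For $g<j$, recalling $V$ means performing $\mathrm{pop}_o$. The comparison has four steps.

1. Player 1 pops symbols of $U$, up to and including a level-$g$ bit of his choice. Its index $U'$ is now on top. The state records the bit that is expected at this index in $V$. For $g<j$, this is the chosen bit. For $g=j$, it is given by the second condition, which can be evaluated because the less significant bits were popped first.
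2. If $g=1$, the symbol $U'$ is stored in the state. Otherwise, the topmost $o$-stack is copied by a $\mathrm{push}_{o+1}$.
3. The counter $V$ is recalled. Player 0 pops symbols of $V$, up to and including a level-$g$ bit of the expected value. Its index $V'$ is now on top.
4. If $g=1$, Player 0 wins exactly if $U'=V'$. Otherwise, a comparison of level $g-1$ follows, with $V'$ on top and $U'$ recalled by $\mathrm{pop}_{o+1}$.

A player who reaches the opening bracket without choosing a bit loses. Step 1 changes only the topmost 1-stack, so $V$ can still be recalled. For $g>1$, step 3 changes only the copy made in step 2, so $\mathrm{pop}_{o+1}$ does expose $U'$. The largest order used is $j\le r$.

By induction on $g<j$, Player 0 wins a comparison of level $g$ exactly if $U=V$. Hence she wins the comparison of level $j$ exactly if the second condition holds. A state stores at most one symbol from $[d]$, together with information whose amount depends only on $r$.

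(b) In $\mathsf{Write}_0$, Player 0 pushes a symbol from $[d]$. For $j\ge1$, $\mathsf{Write}_j$ pushes $\langle_j$ and repeats the following steps.

1. An index is written by $\mathsf{Write}_{j-1}$.
2. If it is the first index, Player 0 loses unless its value is maximal. For a later index, Player 1 may start $\mathsf{Test}_{j-1}$ on this index and the previous one.
3. Player 0 pushes a bit. If the index has value zero, $\rangle_j$ is pushed and the subgame returns.

A counter of positive level is zero or maximal if all its bits are zero or one, respectively. This can be recorded while it is written, so a constant number of flags per level suffices.

Player 0 obtains her claim by writing $X$ and winning any test that is started. Player 1 obtains his claim by starting a test exactly if he can win it. By induction on $j$, either the play then reaches his sink, or the indices are counters whose values descend one by one from the maximum to zero. ∎

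*Proof of Theorem 9.* We build a game $\mathcal G_{r,d}$ of size $O(d)$ whose stack encodes a hydra from $\mathcal H_r$. Between rounds, every 1-stack has the form
$$\bot\,X_1\bullet^{m_1}\cdots X_p\bullet^{m_p}$$
with level-$r$ counters $X_1,\dots,X_p$, exponents $m_1,\dots,m_{p-1}\ge0$, and $m_p\ge1$. Each *token* $\bullet$ stands for the value of the nearest counter below it. The 1-stack encodes the sequence of these values.

The game begins with $r$ idle moves, a call of $\mathsf{Write}_r$, and the push of a token. It then proceeds in rounds of three steps.

1. Player 0 pushes as many copies of a fresh symbol, a *coin*, as she likes. Then all coins are popped.
2. She chooses $j\in\{0,\dots,r\}$.
   - If $j=0$, the top token is popped and $\mathsf{Write}_r$ is called. Player 1 may start $\mathsf{Test}_r$ on the new counter and the nearest one below it. If he does not, a token is pushed.
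   - If $j=1$, the top token is popped, followed by all symbols above the next token. Player 0 loses if $\bot$ is reached instead.
   - If $j\ge2$, the top token is marked and $\mathrm{pop}_j$ is performed. Player 0 loses if the mark is still on top, that is, if the operation failed.
3. For $j'=j+1,\dots,r$ in turn, she performs $\mathrm{push}_{j'}^{\bullet,\bullet}$ as often as she likes.

The pushes of coins, the pushes in step 3, and the loops at the sink of Player 1 have color 1. All other moves have color 0. Pairs of a state and a symbol not covered by this description lead to the sink of Player 1.

*Player 1 wins $\mathcal G_{r,d}$.* He starts a test exactly if he can win it. By Lemma 12, every completed round then performs a cut of the encoded hydra. As $\mathcal H_r$ is well-ordered, only finitely many rounds are completed. So the play reaches his sink, or Player 0 keeps pushing forever in step 1 or step 3. In each case, color 0 occurs only finitely often.

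*Player 0 can stay solvent for $F_{\omega_r}(x)$ moves, where $x=\exp_r(d-2)$.* We have $2x+1<4x\le\exp_r(d)$, so she can begin with the counter of value $2x+1$. She then performs the cuts of Lemma 11, writes all counters correctly, and pushes $r(t+2)$ coins in round $t=0,1,\dots$.

We show that her credit is at least $r(t+2)$ at the start of round $t$. For $t=0$, this is due to the idle moves. In round $t$, the credit suffices to push the coins, and it is at least $2r(t+2)$ once they are popped. The duplications cost at most $r(t+1)$, which leaves at least $r(t+3)$.

If Player 1 starts a test during these rounds or before them, she wins it, and all further colors are 0. Otherwise she completes $F_{\omega_r}(x)$ rounds. Either way, the first $F_{\omega_r}(x)$ colors form a solvent word.

Now let $\mathcal R$ have duration at most $F_{\omega_r}(x)$ and be correct for the game of Lemma 10, viewed as a game of order $r$. Then Player 0 wins $(\mathcal G_{r,d},\mathcal R)$, so $\mathcal R$ is not correct for $\mathcal G_{r,d}$. Both games have size at most $K_rd$ for a constant $K_r$. Choosing $d=\lfloor s/K_r\rfloor$ completes the proof. ∎

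The lower bound has a logical consequence. The winner of a pushdown game of any order can be computed by iterating the reduction of Section 4 and solving the resulting finite game [6]. This procedure is primitive recursive. If we use it to express who wins, then

> $\Phi(r,s)$: some blind referee is correct for all order-$r$ games with two colors and size at most $s$

is a $\Sigma_1$-formula of arithmetic.

**Corollary 13.** The sentence $\forall r\,\forall s\,\Phi(r,s)$ is true, but not provable in Peano arithmetic. The sentence $\forall s\,\Phi(1,s)$ is not provable in $\mathrm I\Sigma_1$.

*Proof.* Truth follows from Remark 3. A proof of the first sentence would make $(r,s)\mapsto D_r(s,2)$ a provably total computable function of Peano arithmetic. For every such function there is a $\rho$ such that, with finitely many exceptions, its values are bounded by $F_{\omega_\rho}$ of its largest argument [4]. For $r=\rho$ and large $s$, this contradicts Theorem 9.

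The provably total computable functions of $\mathrm I\Sigma_1$ are primitive recursive [15]. By Theorem 9, $s\mapsto D_1(s,2)$ is not. ∎

## 7 Conclusion

A pushdown parity game can be ended in finite time by a referee who hears only the colors and knows a bound on the size of the game. It suffices to replace scores by ordinal budgets. For every fixed order $r\ge1$ and every fixed number $n\ge2$ of colors, the optimal duration is $F_{\omega_r}(\exp_r(\Theta(s)))$. Thus, the stack heights used by stair-scores are not needed for the existence of a referee, but no referee of primitive recursive duration can rely on the colors alone.

Our lower bound uses two colors, and we have not determined the exact dependence on $n$ when it grows with $s$. Two other classes of games remain open as well. For collapsible pushdown games, the lower bound applies, but Lemma 8 does not cover collapse. For one-counter games, the upper bound applies, but our encoding of hydras does not, and we do not know whether an elementary duration suffices.
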